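# On the Exact Error Floor of Dual Decomposition Under a Toeplitz Constraint and Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—In signal processing, the variable on which a network must agree is often a covariance, so every agent enforces the same semidefinite constraint. For dual decomposition with message errors of norm at most $\varepsilon$, Abeynanda et al. bounded the error of the best feasible point by $O(k^{-1/4}+\sqrt\varepsilon)$ under a general convex constraint. For smooth unconstrained problems they obtained a linear rate and a floor $O(\varepsilon)$. We determine the exact worst-case exponents for the cone of positive semidefinite Hermitian Toeplitz matrices of order $d+1$. For strongly convex objectives with Lipschitz gradients on a chain, and a constant stepsize in the usual range, the error of the last feasible point is
$$O\big(k^{-d/(2d-1)}+\varepsilon^{2d/(4d-1)}+\varepsilon\big).$$
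One problem with identical quadratic objectives attains both exponents. The worst-case floor is determined up to a factor polynomial in $d$, the number of agents and the condition number. Consequently, under a general constraint, the exponent $1/2$ of the floor cannot be raised, and the exponent $1/4$ of the rate can be raised to $1/2$ and no further. The main tool is a sharp stability theorem: the ways of splitting a nonnegative trigonometric polynomial of degree at most $d$ into nonnegative summands depend on it with Hölder exponent $1/(2d)$, uniformly on bounded sets.

## I. Introduction

Many tasks in estimation, learning and control take the consensus form
$$\text{minimize}\ \ \sum_{i=1}^m f_i(z)\qquad\text{subject to}\ \ z\in\mathcal Y. \tag{1}$$
Here $m\ge2$, the strongly convex function $f_i:E\to\mathbb R$ belongs to agent $i$, and $\mathcal Y$ is a closed convex set with nonempty interior in an $n$-dimensional Euclidean space $E$. In dual decomposition every agent keeps a copy of $z$ and of the constraint. The average of the copies is therefore feasible at every iteration.

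Abeynanda, Weeraddana, Lanel and Fischione [1] studied this feasible point when messages carry bounded additive errors. Their guarantees become much weaker once a constraint is present. We ask whether that loss is real when the objectives are as benign as in the unconstrained theory.

We answer the question exactly for a standard constraint of spectral estimation: $z$ lists the lags $0,\dots,d$ of an autocorrelation sequence. The loss is real, and it grows with the number of lags.

### A. Related Work

For a general set $\mathcal Y$, reference [1] assumes bounded multipliers and bounds the best iterate. Its linear rate requires $\mathcal Y=E$. It gives no lower bounds. Primal rates of order $k^{-1/2}$ are known for exact dual gradient methods [2] and, up to a neighborhood, for inexact ones on sharing problems [3]. Our Proposition 1 is a routine bound of this kind and serves as a benchmark.

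Faster rates follow from dual error bounds, as in [4] for linear constraints. The passage from an error bound to a rate is standard [5]. Bolte et al. [6] obtain floors $O(\varepsilon^\rho)$ for semialgebraic functions, with $\rho$ depending on the geometry. Our Lemma 1 follows this line. The difficulty is to find the exponent for a given problem class.

Wang and Pong [7] compute exponents for a Dykstra-type dual method under a genericity assumption and give examples showing the need for some of their assumptions. Recent local linear rates for conic quadratic programs assume strict complementarity [8]. Without such assumptions, the error bounds of Sturm [9] and Lourenço [10] halve the exponent at each step of facial reduction, and their constants depend on the instance. Optimal exponents are known for $p$-cones [11]. We know of no earlier sharp bound, uniform over the data, for splittings of nonnegative trigonometric polynomials of arbitrary degree.

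The closest example is due to Bonnans and Shapiro [12, Example 4.54]; see also [13]. In it, a perturbation of size $\varepsilon$ moves the solution of a $2\times2$ semidefinite program by order $\varepsilon^{2/3}$. Our floor lower bound for $d=1$ is essentially that example.

Two ideas in Appendix A are borrowed. Interpolating a test function on the joint support of two atomic measures is the moment comparison technique of Wu and Yang [14]. The exponent $2d-1$ that it produces is also familiar from super-resolution [15]. Our other test function is modeled on the Christoffel–Darboux kernel [16].

**Table I.** Error of the feasible point for a constant stepsize and small $\varepsilon$. All objectives are strongly convex.

| Ref. | Constraint | Lipschitz gradients needed | Rate | Floor | Lower bound |
|---|---|---|---|---|---|
| [1] | General, with bounded multipliers | No | $k^{-1/4}$, best iterate | $\varepsilon^{1/2}$ | None |
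| [1] | None | Yes | Linear | $\varepsilon$ | None |
| Prop. 1 | General, with interior | No | $k^{-1/2}$ | $\varepsilon^{1/2}$ | Cor. 1 |
| Thm. 2 | Toeplitz, order $d+1$ | Yes | $k^{-d/(2d-1)}$ | $\varepsilon^{2d/(4d-1)}$ | Thm. 3 |

### B. Our Contribution

1. *Stability of splittings:* An approximate splitting of a nonnegative trigonometric polynomial is close to an exact one. The exponent $1/(2d)$ is optimal, and the constant is $49md^3$ (Theorem 1).
2. *Upper bound:* For the Toeplitz cone and smooth strongly convex objectives, we bound every iterate under arbitrary bounded errors. Neither strict complementarity nor bounded multipliers is assumed (Theorem 2).
3. *Matching lower bounds:* On one quadratic problem, a constant error attains the floor from every starting point. With exact messages, one fixed starting point attains the rate at every iteration (Theorem 3). Letting $d$ grow gives the best exponents for general constraints (Corollary 1).
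4. *The least dimension:* For smooth strongly convex objectives and any planar constraint set, the error returns to $O(\varepsilon)$ infinitely often when $\varepsilon>0$ is small (Proposition 2). Thus the three-dimensional case $d=1$ is the smallest in which our floor lower bound can occur.

### C. Notation

Norms are Euclidean unless marked otherwise, and $\|\cdot\|_\infty$ is the maximum modulus on the unit circle. The blocks of $y\in E^m$ are $y_1,\dots,y_m$, and $f(y)=\sum_if_i(y_i)$. The solution of (1) is $z^\star$, and $y^\star=(z^\star,\dots,z^\star)$. Inequalities between trigonometric polynomials are pointwise.

### D. Organization of the Paper

Section II describes the algorithm, and §III gives the assumptions and the Toeplitz cone. Upper bounds are in §IV and lower bounds in §V. Section VI concludes, and the appendices contain the longer proofs.

## II. Inexact Dual Decomposition Applied to (1)

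As in [1], the agents form a chain. Let $Ay=(y_1-y_2,\dots,y_{m-1}-y_m)$. The range of $A^{\mathsf T}$ consists of the vectors whose blocks sum to zero, and
$$L_h:=\|A\|^2=2+2\cos(\pi/m)\in[2,4),\qquad \|A^{\mathsf T}\lambda\|\ge(2/m)\|\lambda\|. \tag{2}$$
Let $y(\lambda)$ minimize $f(y)+\langle\lambda,Ay\rangle$ over $\mathcal Y^m$, and let $-h(\lambda)$ be the minimum value. Agent $i$ transmits its block with an error $r_i^{(k)}$. The algorithm of [1] is
$$y^{(k)}=y(\lambda^{(k)}),\qquad \lambda^{(k+1)}=\lambda^{(k)}+\gamma_kA\big(y^{(k)}+r^{(k)}\big). \tag{3}$$
We study the feasible point and its error,
$$z^{(k)}=\frac1m\sum_iy_i^{(k)}\in\mathcal Y,\qquad e_k=\|z^{(k)}-z^\star\|.$$

## III. Assumptions and the Toeplitz Cone

The first two assumptions hold throughout.

**Assumption 1 (Errors and Stepsizes).** For all $i$ and $k$, $\|r_i^{(k)}\|\le\varepsilon$ and $0<\gamma_k\le1/L_h$. Moreover, $\Gamma_k:=\sum_{j<k}\gamma_j\to\infty$.

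**Assumption 2 (Strong Convexity).** Each $f_i$ is strongly convex with constant $1$.

A general constant $\mu$ reduces to this case after dividing $f_i$, $\lambda$ and $\gamma_k$ by $\mu$.

**Assumption 3 (Smoothness).** Each $\nabla f_i$ is Lipschitz continuous with constant $L\ge1$.

For differentiable objectives, define
$$w_i(\lambda)=\nabla f_i(y_i(\lambda))+(A^{\mathsf T}\lambda)_i,\qquad v=\sum_i\nabla f_i(z^\star). \tag{4}$$
These are inner normals of $\mathcal Y$ at $y_i(\lambda)$ and $z^\star$, respectively.

To define the Toeplitz cone, fix $d\ge1$. Let $E$ be the space of real trigonometric polynomials $y(\omega)=\sum_{|l|\le d}c_le^{\mathrm il\omega}$, with $\langle y,w\rangle=\frac1{2\pi}\int_0^{2\pi}yw\,d\omega$. Then $n=2d+1$, $\|y\|^2=\sum|c_l|^2$ and $\|y\|\le\|y\|_\infty\le\sqrt n\|y\|$. Set
$$\mathcal T_d=\{y\in E:[c_{j-l}]_{j,l=0}^d\succeq0\},\qquad \mathcal P_d=\{w\in E:w\ge0\}.$$

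We use two classical theorems; see [17].

- *Carathéodory–Toeplitz:* $y\in\mathcal T_d$ if and only if a finite positive measure $\nu$ on the circle *represents* $y$, meaning that $\langle y,w\rangle=\int w\,d\nu$ for all $w\in E$.
- *Fejér–Riesz:* every $w\in\mathcal P_d$ equals $|P(e^{\mathrm i\omega})|^2$ for a complex polynomial $P$ of degree at most $d$.

The cones $\mathcal T_d$ and $\mathcal P_d$ are dual to each other, and the constant $1$ is interior to both. A measure representing $y$ has mass $\langle y,1\rangle$, and
$$\langle y,1\rangle\le\|y\|\le\sqrt n\,\langle y,1\rangle\qquad(y\in\mathcal T_d). \tag{5}$$
For $\mathcal Y=\mathcal T_d$, the optimality conditions of the subproblems and of (1) are
$$w_i(\lambda)\in\mathcal P_d,\quad\langle w_i(\lambda),y_i(\lambda)\rangle=0,\qquad v\in\mathcal P_d,\quad\langle v,z^\star\rangle=0. \tag{6}$$

## IV. Convergence Analysis

### A. Key Inequalities

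The function $h$ is convex, and $\nabla h(\lambda)=-Ay(\lambda)$ is $L_h$-Lipschitz [1]. Suppose $\mathcal Y$ contains the ball with center $z_0$ and radius $\rho$. Testing the definition of $h$ at $(z_0,\dots,z_0)-\rho A^{\mathsf T}\lambda/\|A^{\mathsf T}\lambda\|$ gives
$$h(\lambda)\ge\rho\|A^{\mathsf T}\lambda\|-C_\rho, \tag{7}$$
where $C_\rho$ does not depend on $\lambda$. Thus the set $\Lambda^\star$ of minimizers of $h$ is nonempty and compact. On it $Ay(\lambda)=0$, so $\min h=-f(y^\star)$.

Write $\tau(\lambda)=\sqrt{h(\lambda)-\min h}$ and $\tau_k=\tau(\lambda^{(k)})$. Strong convexity of the Lagrangian gives
$$\|y(\lambda)-y^\star\|\le\sqrt2\,\tau(\lambda),\qquad\text{and hence}\qquad e_k\le\tau_k. \tag{8}$$
As in [1, Lemma 1], the descent lemma and $\|Ar^{(k)}\|^2\le4m\varepsilon^2$ give
$$\tau_{k+1}^2\le\tau_k^2-\frac{\gamma_k}2\Big(\|\nabla h(\lambda^{(k)})\|^2-4m\varepsilon^2\Big). \tag{9}$$
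In particular, one step raises $\tau_k^2$ by at most $m\varepsilon^2$.

**Lemma 1.** Let $\alpha\in[0,\frac12]$, $K\ge1$ and $G>0$. Put $\theta=1/(2-\alpha)$ and $\beta=1/(2-2\alpha)$. Suppose that every iterate satisfies
$$\operatorname{dist}(\lambda,\Lambda^\star)\le K\,(G+\tau(\lambda))^{1-\alpha}\,\tau(\lambda)^\alpha. \tag{10}$$
Then
$$\tau_k\le\left[\tau_0^{-1/\beta}+\frac{\Gamma_k}{8K^2(G+\tau_0)^{1/\beta}}\right]^{-\beta}+7K\sqrt m\,\big(\varepsilon+G^{1-\theta}\varepsilon^\theta\big), \tag{11}$$
where the first term is zero if $\tau_0=0$.

*Proof:* Convexity gives $\tau(\lambda)^2\le\|\nabla h(\lambda)\|\operatorname{dist}(\lambda,\Lambda^\star)$. Hence $\|\nabla h(\lambda^{(k)})\|\ge\varphi(\tau_k)$, where
$$\varphi(\tau)=\frac\tau K\Big(\frac\tau{G+\tau}\Big)^{1-\alpha}$$
is an increasing bijection of $[0,\infty)$. Define $\bar\tau$ by $\varphi(\bar\tau)=\sqrt{8m}\,\varepsilon$. Treating $\bar\tau\ge G$ and $\bar\tau<G$ separately gives $\bar\tau\le6K\sqrt m(\varepsilon+G^{1-\theta}\varepsilon^\theta)$.

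If $\tau_j>\bar\tau$, then (9) gives $\tau_{j+1}^2\le\tau_j^2-\gamma_j\varphi(\tau_j)^2/4$. So once some $\tau_j\le\bar\tau$, all later iterates satisfy $\tau_k^2\le\bar\tau^2+m\varepsilon^2$, which implies (11).

Otherwise $\tau_0,\dots,\tau_k$ all exceed $\bar\tau$ and decrease. Convexity of $x\mapsto x^{\alpha-1}$ then gives, for $j<k$,
$$\tau_{j+1}^{2\alpha-2}\ge\tau_j^{2\alpha-2}+\frac{(1-\alpha)\gamma_j}{4K^2(G+\tau_0)^{2-2\alpha}}.$$
Summing over $j$ proves (11). ∎

### B. General Constraint Sets

**Proposition 1.** Fix problem (1) and $\lambda^{(0)}$. There are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $k\ge1$,
$$e_k\le\tau_k\le C\big(\Gamma_k^{-1/2}+\varepsilon^{1/2}\big).$$

*Proof:* By (2) and (7), $\operatorname{dist}(\lambda,\Lambda^\star)\le C(1+\tau(\lambda)^2)$. Convexity then bounds $\|\nabla h\|$ away from zero on $\{\tau\ge1\}$. For small $\varepsilon$, (9) therefore gives $\tau_k^2\le\max\{\tau_0^2,1+m\varepsilon^2\}$. The iterates stay within a fixed distance $D$ of $\Lambda^\star$. Apply Lemma 1 with $\alpha=0$, $K=1$ and $G=D$. ∎

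### C. The Toeplitz Cone

From now on,
$$\alpha=\frac1{2d},\qquad\theta=\frac{2d}{4d-1},\qquad\beta=\frac d{2d-1}.$$
By (4) and (6), the polynomials $w_i(\lambda)$ are nonnegative and sum approximately to $v$. Dual solutions correspond to exact splittings, that is, to points of
$$\mathcal S(v)=\Big\{w\in\mathcal P_d^m:\sum_iw_i=v\Big\}.$$

**Theorem 1.** Let $v,w_1,\dots,w_m\in\mathcal P_d$ satisfy $\|\sum_iw_i-v\|_\infty\le t$. Then
$$\operatorname{dist}(w,\mathcal S(v))\le49\,md^3\,(\|v\|_\infty+t)^{1-\alpha}\,t^\alpha.$$
For each $d\ge1$ and $m\ge2$, there is a fixed $v$ for which no bound $O(t^{\alpha'})$ with $\alpha'>\alpha$ holds as $t\to0$.

*Proof:* See Appendix A. ∎

The constant does not depend on the location, multiplicity or separation of the zeros of $v$. This makes the next bound uniform over the objectives.

**Theorem 2.** Let $\mathcal Y=\mathcal T_d$, and suppose Assumptions 1–3 hold. Let $G>0$ satisfy $\|\sum_i\nabla f_i(z^\star)\|_\infty\le G$, and let $D_0=\operatorname{dist}(\lambda^{(0)},\Lambda^\star)$. For all $\varepsilon\ge0$ and $k\ge1$,
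$$e_k\le C\Big[(G+D_0)\,\Gamma_k^{-\beta}+G^{1-\theta}\varepsilon^\theta+\varepsilon\Big],$$
where $C$ is bounded by a fixed polynomial in $m$, $d$ and $L$.

*Proof:* Fix $\lambda$, and write $y$, $w$ and $\tau$ for their values at $\lambda$. Put $J=L\sqrt{2mn}$. Since $\sum_iw_i=\sum_i\nabla f_i(y_i)$, inequality (8) gives $\|\sum_iw_i-v\|_\infty\le J\tau$. Theorem 1 provides $w^\star\in\mathcal S(v)$ with
$$\|w-w^\star\|\le49md^3J\,(G+\tau)^{1-\alpha}\tau^\alpha.$$

The blocks of $w^\star-\nabla f(y^\star)$ sum to zero, so this vector equals $A^{\mathsf T}\lambda^\star$ for some $\lambda^\star$. The numbers $\langle w_i^\star,z^\star\rangle$ are nonnegative and sum to $\langle v,z^\star\rangle=0$, so they all vanish. Thus $y^\star$ satisfies the subproblem optimality conditions at $\lambda^\star$. It follows that $\nabla h(\lambda^\star)=-Ay^\star=0$ and $\lambda^\star\in\Lambda^\star$.

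By (2) and (4),
$$\|\lambda-\lambda^\star\|\le\frac m2\big(\|w-w^\star\|+L\|y-y^\star\|\big).$$
Hence (10) holds with $K=25m^2d^3J$. Apply Lemma 1, using (8) and $\tau_0^2\le L_hD_0^2/2$. ∎

## V. Lower Bounds

### A. A Problem That Attains Both Exponents

Define two elements of $E$ by
$$u(\omega)=\sin^{2d}(\omega/2),\qquad p(\omega)=\sin^{2d-1}(\omega/2)\cos(\omega/2).$$
They are orthogonal, because $u$ is even and $p$ is odd. From $|p|\le u^{1-\alpha}$ we obtain
$$\sigma|p|\le u+\sigma^{2d}\qquad(\sigma\ge0). \tag{12}$$
If $\nu$ represents $y\in\mathcal T_d$, Hölder's inequality and (5) give
$$\int|p|\,d\nu\le\langle u,y\rangle^{1-\alpha}\|y\|^\alpha. \tag{13}$$

For $G>0$, consider the problem
$$\mathcal Y=\mathcal T_d,\qquad f_i(y)=\frac12\|y\|^2+\frac Gm\langle u,y\rangle,\quad i=1,\dots,m. \tag{14}$$
Here $L=1$, $z^\star=0$ and $v=Gu$, so $\|v\|_\infty=G$.

**Theorem 3.** For every $d\ge1$, $m\ge2$ and $G>0$, problem (14) has the following properties. The errors and the starting point below do not depend on the stepsizes, which may be any that satisfy Assumption 1.

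1. For every $\varepsilon>0$, there is a constant error $r^{(k)}=r$ with $\|r_i\|\le\varepsilon$ such that, from every starting point,
$$\lim_{k\to\infty}e_k\ge\frac{G^{1-\theta}\varepsilon^\theta+\varepsilon}{6\sqrt{md^3}}.$$
2. There are a starting point with $D_0\le G$ and a constant $c=c(m,d)>0$ such that, with exact messages,
$$e_k\ge c\,G\,(1+\Gamma_k)^{-\beta}\qquad\text{for all }k\ge0.$$

*Proof:* Part 2 is proved in Appendix B. For part 1, let $\chi\in E$ satisfy $\langle\chi,w\rangle=w'(\pi)$ for all $w\in E$. Then $\|\chi\|^2=\sum_{|l|\le d}l^2\le2d^3$. Take
$$r_1=-r_2=\varepsilon\chi/\|\chi\|,\qquad r_i=0\quad(i>2).$$

*The limit.* Iteration (3) is now exact gradient descent on $h_r(\lambda)=h(\lambda)-\langle Ar,\lambda\rangle$. The cone contains balls of every radius, so by (7) the function $h_r$ has a minimizer $\lambda_r$. Gradient descent with our stepsizes gives $h_r(\lambda^{(k)})\to\min h_r$.

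Now $-h_r$ is the dual function for the constraint $A(y+r)=0$. The argument for (8) therefore gives $y^{(k)}\to y:=y(\lambda_r)$. Since $A(y+r)=0$ and $\sum_ir_i=0$, we have $y_i=z-r_i$, where $z=\lim_kz^{(k)}$. The polynomials $w_i=w_i(\lambda_r)$ sum to $mz+Gu$.

*An identity for the limit.* Define
$$Nw=(d-1+d\cos\omega)\,w-(\sin\omega)\,w'.$$
The formula
$$Ne^{\mathrm il\omega}=(d-1)e^{\mathrm il\omega}+\tfrac{d-l}2e^{\mathrm i(l+1)\omega}+\tfrac{d+l}2e^{\mathrm i(l-1)\omega}$$
shows that $N$ maps $E$ into itself. Direct computation gives
$$\|N\|\le3d,\qquad Nu=-u,\qquad (Nw)'(\pi)=0\quad\text{for all }w\in E.$$

Let $\nu_i$ represent $y_i$. By (6), the nonnegative polynomial $w_i$ vanishes on the support of $\nu_i$. So does its derivative, and therefore $\langle Nw_i,y_i\rangle=0$. Also $\langle Nw_i,r_i\rangle=0$ by the choice of $\chi$. Adding these relations over $i$ gives $\langle N(mz+Gu),z\rangle=0$. Thus
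$$G\langle u,z\rangle=m\langle Nz,z\rangle\le3md\,\|z\|^2. \tag{15}$$

*The size of the limit.* The measure $(\nu_1+\nu_2)/2$ represents $z$, while $r_1=(y_2-y_1)/2$ and $p'(\pi)=-1/2$. By (13) and (15),
$$\frac\varepsilon{3d^{3/2}}\le|\langle p,r_1\rangle|\le\langle u,z\rangle^{1-\alpha}\|z\|^\alpha\le\Big(\frac{3md}G\Big)^{1-\alpha}\|z\|^{2-\alpha}.$$
Hence $\|z\|\ge G^{1-\theta}\varepsilon^\theta/(3\sqrt{md^3})$. Moreover, (5) gives $2\varepsilon=\|y_1-y_2\|\le2\sqrt n\langle z,1\rangle$, so $\|z\|\ge\varepsilon/\sqrt n$. Averaging the two bounds proves part 1. ∎

Theorems 2 and 3 identify the worst-case floor as $G^{1-\theta}\varepsilon^\theta+\varepsilon$, for all $G$ and $\varepsilon$, up to a factor polynomial in $m$, $d$ and $L$. For $d=1,2,3$, the floor exponents are $2/3$, $4/7$ and $6/11$. The rate exponents are $1$, $2/3$ and $3/5$.

**Remark 1.** Part 1 uses the iteration only through $h_r(\lambda^{(k)})\to\min h_r$. The same floor therefore holds for any method, accelerated or not, that minimizes $h_r$ from the distorted gradients.

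**Remark 2.** Problem (14) violates strict complementarity, but the large error is not confined to degenerate data. Both $z^\star$ and the limit $z$ are projections of $-Gu/m$ onto fixed convex sets. Changing the common linear coefficient by at most $\|z\|/4$ thus leaves a limiting error of at least $\|z\|/2$.

### B. Consequences for General Constraint Sets

**Corollary 1.** Neither exponent in Proposition 1 can be replaced by a number larger than $1/2$, even for identical quadratic objectives with $L=1$. The same holds for bounds on $\min_{j\le k}e_j$, the criterion of [1], whose constants are uniform over bounded sets of starting points.

*Proof:* Both $\theta$ and $\beta$ tend to $1/2$ as $d\to\infty$, so Theorem 3 gives the first claim. Its rate bound decreases in $k$ and so also bounds the best iterate. For the floor of the best iterate, start at $\lambda_r$, where the iteration is stationary. By (7) and $h_r(\lambda_r)\le h(0)$, these starting points are bounded for $\varepsilon\le1$. ∎

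The cone $\mathcal T_1$ has dimension three. No smaller example has a superlinear floor of this kind.

**Proposition 2.** Let $n\le2$, suppose Assumptions 1–3 hold, and fix problem (1) and $\lambda^{(0)}$. There are $C,\varepsilon_0>0$ such that $\liminf_ke_k\le C\varepsilon$ whenever $\varepsilon\le\varepsilon_0$.

*Proof:* See Appendix C. ∎

## VI. Conclusion

Copying the constraint to every agent makes the averaged iterate feasible, at a cost in accuracy that smoothness of the objectives does not remove. For autocorrelation constraints this cost was determined in both the floor and the rate. As the number of lags grows, both exponents tend to $1/2$, which is therefore the limit for general constraints.

The rate lower bound concerns iteration (3) with stepsizes at most $1/L_h$, and we did not track how its constant depends on $m$ and $d$. Block and multilevel Toeplitz cones are not covered. Our proof uses scalar spectral factorization and the finiteness of zero sets.

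## Appendix A: Proof of Theorem 1

The main step bounds the mass of measures that have nearly equal moments and are supported on the zeros of the summands.

**Lemma 2.** For $j=1,\dots,m$, let $y_j\in\mathcal T_d$ and $w_j\in\mathcal P_d$ satisfy $\langle y_j,w_j\rangle=0$. Suppose that $\|y_j-y_l\|\le\eta$ for all $j,l$, and that $0<t\le\sum_jw_j\le U$. Then, for every $i$ with $w_i\ne0$,
$$\langle y_i,1\rangle\le16\,md^2\,\eta\,(U/t)^{1-\alpha}.$$

*Proof:* Put $s=2(t/U)^\alpha$. We always have
$$t\langle y_i,1\rangle\le\sum_j\langle w_j,y_i-y_j\rangle\le mU\eta.$$
If $s\ge1$, this gives $\langle y_i,1\rangle\le m\eta sU/t=2m\eta(U/t)^{1-\alpha}$. So assume $s<1$.

Discard the indices with $w_j=0$. Write $w_j=|P_j(\xi)|^2$ with $\xi=e^{\mathrm i\omega}$ and $\deg P_j\le d$. Let $\nu_j$ represent $y_j$. This measure is supported on the zeros of $P_j$, so it consists of at most $d$ atoms.

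Fix an atom $a$ of $\nu_i$, where $|a|=1$, and set
$$\zeta=(1-s)a,\qquad H(\xi)=\frac{\xi+\zeta}{\xi-\zeta},\qquad\Pi=\operatorname{Re}H.$$
On the circle, $\Pi$ is the Poisson kernel. It is positive, and $\Pi(a)=(2-s)/s\ge1/s$.

Suppose a polynomial $Q=\sum_lQ_l\xi^l$ of degree at most $M$ vanishes at $\zeta$. The $l$th coefficient of $Q/(\xi-\zeta)$ is $\sum_{j=1}^M\zeta^{j-1}Q_{l+j}$. Hence, in the $L^2$ norm of the circle,
$$HQ\text{ is a polynomial of degree at most }M,\qquad\|HQ\|\le2M\|Q\|. \tag{16}$$

*Step 1: One of the measures has a small Poisson integral.* Choose $l$ to maximize $|P_l(\zeta)|$. For each $j$, choose $b_j$ with $|b_j|\le1$ and $P_j(\zeta)=b_jP_l(\zeta)$. On the circle, define
$$q_j=\operatorname{Re}\big[H\,(P_j-b_jP_l)\,\overline{P_j}\big].$$
All the $P_j$ are bounded by $\sqrt U$ on the circle. By (16), $q_j\in E$ and $\|q_j\|\le4dU$.

The function $q_j$ vanishes on the support of $\nu_j$ and equals $\Pi w_j$ on the support of $\nu_l$. Therefore
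$$\int\Pi w_j\,d\nu_l=\langle q_j,y_l-y_j\rangle\le4dU\eta.$$
Summing over $j$ and using $\sum_jw_j\ge t$ gives
$$\int\Pi\,d\nu_l\le4md\,\eta\,U/t. \tag{17}$$

*Step 2: Transfer to $\nu_i$.* Let $B$ be a monic polynomial of degree $2d$ whose roots lie on the circle and include the atoms of $\nu_i$ and $\nu_l$. Then $\|B\|_\infty\le2^{2d}$ and $|B(\zeta)|\ge s^{2d}$. Define
$$q=\operatorname{Re}\Big[\xi^{-d}H(\xi)\Big(\xi^d-\zeta^d\frac{B(\xi)}{B(\zeta)}\Big)\Big].$$
By (16) with $M=2d$, we have $q\in E$ and
$$\|q\|\le4d\big(1+(2/s)^{2d}\big)\le8dU/t.$$
Also $q=\Pi$ on both supports. With (17), this gives
$$\frac{\nu_i(\{a\})}s\le\int\Pi\,d\nu_i=\int\Pi\,d\nu_l+\langle q,y_i-y_l\rangle\le8md\,\eta\,U/t.$$
Each atom of $\nu_i$ thus has mass at most $16md\,\eta(U/t)^{1-\alpha}$, and there are at most $d$ atoms. ∎

*Proof of Theorem 1:* Assume $t>0$ and put $U=\|v\|_\infty+t$. Fix a unit vector $g\in E^m$ and define
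$$\phi(x)=\max\{\langle g,\hat w\rangle:\hat w\in\mathcal S(v+x)\},\qquad x\ge0.$$
This function is finite and concave. By compactness, $\limsup_{x\downarrow0}\phi(x)\le\phi(0)$.

For $0<x\le t$, the point with all blocks equal to $(v+x)/m$ is strictly feasible. Conic duality therefore gives $z\in E$ such that
$$y_i:=z-g_i\in\mathcal T_d\quad\text{for all }i,\qquad\phi(x)=\langle z,v+x\rangle.$$
A maximizer $\hat w$ satisfies $\langle y_i,\hat w_i\rangle=0$ for all $i$. By weak duality, $\langle z,1\rangle$ is a supergradient of $\phi$ at $x$.

We have $\|y_i-y_j\|\le\sqrt2$ and $x\le\sum_j\hat w_j\le U$. Lemma 2, applied at an index with $\hat w_i\ne0$, gives
$$\langle z,1\rangle\le1+16\sqrt2\,md^2(U/x)^{1-\alpha}\le24md^2(U/x)^{1-\alpha}.$$
Integrating over $(0,t]$ yields
$$\phi(t)-\phi(0)\le48md^3U^{1-\alpha}t^\alpha.$$
This holds for every unit $g$. So every point of $\mathcal S(v+t)$ lies within that distance of the compact convex set $\mathcal S(v)$.

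Now add $v+t-\sum_iw_i$ to $w_1$. This polynomial takes values in $[0,2t]$, so $w$ moves by at most $2t$ and enters $\mathcal S(v+t)$. Since $2t\le md^3U^{1-\alpha}t^\alpha$, the bound follows.

For sharpness, take $u$ and $p$ from §V-A, and set
$$v=mu,\qquad w_{1,2}=u+\sigma^{2d}\pm\sigma p,\qquad w_i=u\quad(i>2).$$
These polynomials are nonnegative by (12), and we may take $t=2\sigma^{2d}$. Every nonnegative summand of $v$ vanishes to order $2d$ at $\omega=0$, so it is a multiple of $u$. Since $p\perp u$, we get $\operatorname{dist}(w,\mathcal S(v))\ge\sigma\|p\|=\|p\|(t/2)^\alpha$. ∎

## Appendix B: Proof of Theorem 3, Part 2

Scaling $G$, $\lambda$ and $y$ together, we may take $G=m$. Constants denoted by $C$ depend only on $m$ and $d$. For problem (14),
$$w_i=y_i+u+(A^{\mathsf T}\lambda)_i,\qquad\tau^2=h=\tfrac12\|y\|^2.$$
Moreau's decomposition gives $\|y_i\|=\operatorname{dist}(u+(A^{\mathsf T}\lambda)_i,\mathcal P_d)$. In particular, $0\in\Lambda^\star$.

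Start at $\lambda^{(0)}=(\sigma p,0,\dots,0)$, where $\sigma\in(0,1)$ will be chosen small. By (9) and (12), $\tau_k\le\tau_0\le\sigma^{2d}$. Put
$$b_k=\big(\sigma^{2-4d}+\Gamma_k\big)^{-1/(4d-2)}\le\sigma.$$
The proof of Theorem 2 established (10), so (11) with $\varepsilon=0$ gives
$$\tau_k\le Cb_k^{2d}. \tag{18}$$
We will show that the component of $\lambda^{(k)}$ along $p$ stays at least of order $b_k$.

*Step 1: Components of the multiplier.* Decompose each block of $\lambda^{(k)}$ orthogonally along $u$, along $p$, and in $\{u,p\}^\perp$. Let $\bar\lambda^{(k)}$ be the first component of the whole vector. Let $s_k$ and $\rho_k$ be the norms of the second and third. These projections commute with $A$ and $A^{\mathsf T}$.

The functions $\sin^l(\omega/2)\cos^{2d-l}(\omega/2)$, $0\le l\le2d$, form a basis of $E$ whose last two elements are $p$ and $u$. With $X=\tan(\omega/2)$, write
$$w_i=\cos^{2d}(\omega/2)\sum_{l=0}^{2d}c_lX^l.$$
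We have $0\le w_i\le\sum_jw_j\le mu+C\tau_k$. Hence $|\sum_lc_lX^l|\le C\tau_k$ for $|X|\le\tau_k^\alpha$. Rescaling this interval and using equivalence of norms on polynomials gives $|c_l|\le C\tau_k^{1-l\alpha}$ for $l<2d$. If $\tau_k=0$, apply the argument with a positive number in its place and let that number tend to zero.

Since $(A^{\mathsf T}\lambda)_i=w_i-y_i-u$, it follows from (2) and (18) that
$$s_k\le C\tau_k^\alpha,\qquad\rho_k\le C\tau_k^{2\alpha}\le Cb_k^2. \tag{19}$$

*Step 2: The component along $p$ moves slowly.* For $\lambda^\star\in\Lambda^\star$, put $a_j=\langle\nabla h(\lambda^{(j)}),\lambda^{(j)}-\lambda^\star\rangle$. Cocoercivity gives $\|\nabla h(\lambda^{(j)})\|^2\le L_ha_j$, and therefore
$$\|\lambda^{(j+1)}-\lambda^\star\|^2\le\|\lambda^{(j)}-\lambda^\star\|^2-\gamma_ja_j. \tag{20}$$
Taking $\lambda^\star=0$ shows that $\|\lambda^{(k)}\|\le\sigma$ for all $k$. For small $\sigma$, we then have $u+(A^{\mathsf T}\bar\lambda^{(k)})_i=\kappa_iu$ with all $\kappa_i\ge1/2$. Thus $\bar\lambda^{(k)}\in\Lambda^\star$.

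Fix $k$ and take $\lambda^\star=\bar\lambda^{(k)}$. By (6),
$$a_j=\|y^{(j)}\|^2+\sum_i\kappa_i\langle u,y_i^{(j)}\rangle.$$
All terms are nonnegative, so (13) gives $|\langle p,y_i^{(j)}\rangle|\le2a_j^{1-\alpha/2}$. Consequently $|s_{j+1}-s_j|\le C\gamma_ja_j^{1-\alpha/2}$.

By (20), $\sum_{j\ge k}\gamma_ja_j\le(s_k+\rho_k)^2$. Hölder's inequality and $\Gamma_l^{\alpha/2}\le b_l^{\alpha-1}$ now give
$$s_k-s_l\le C_1\,(s_k+\rho_k)^{2-\alpha}\,b_l^{\alpha-1}\qquad(l>k), \tag{21}$$
where $C_1$ depends only on $m$ and $d$.

*Step 3: A barrier.* Fix $0<\eta\le\|p\|/2$ with $C_1(4\eta)^{2-\alpha}<\eta$. We claim that $s_k\ge\eta b_k$ for all $k$, provided that $\sigma$ is small in terms of $\eta$, $m$ and $d$.

Suppose that $l$ is the first index with $s_l<\eta b_l$. Since $s_0=\|p\|b_0\ge2\eta b_l$, there is $k<l$ with
$$s_k\ge2\eta b_l>s_{k+1}.$$
By (18) and $s_k\ge\eta b_k$,
$$|s_{k+1}-s_k|\le C\tau_k\le Cb_k^2\le(C\sigma/\eta)\,s_k\le s_k/3.$$
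Hence $s_k<3\eta b_l$, and so $b_k<3b_l$. By (19),
$$s_k+\rho_k\le(3\eta+3C\sigma)b_l\le4\eta b_l.$$
Then (21) gives
$$\eta b_l<s_k-s_l\le C_1(4\eta)^{2-\alpha}b_l<\eta b_l,$$
a contradiction. This proves the claim.

Fix such a $\sigma$. By the claim and (19),
$$\tau_k\ge(\eta b_k/C)^{2d}\ge c\,(1+\Gamma_k)^{-\beta}.$$
Finally, (5) gives $e_k\ge\langle z^{(k)},1\rangle\ge\|y^{(k)}\|/(m\sqrt n)\ge\tau_k/(m\sqrt n)$. ∎

## Appendix C: Proof of Proposition 2

The case $n=1$ reduces to $n=2$ by adding a free coordinate with a quadratic cost. By Proposition 1 and (8), for small $\varepsilon$ and large $k$, all $y_i=y_i^{(k)}$ lie in any prescribed neighborhood of $z^\star$. Put
$$\eta=\max_{i,j}\|y_i-y_j\|\le\sqrt m\,\|\nabla h(\lambda^{(k)})\|.$$
By (9) and $\Gamma_k\to\infty$, we have $\liminf_k\|\nabla h(\lambda^{(k)})\|\le2\sqrt m\,\varepsilon$. It therefore suffices to prove $\|y-y^\star\|\le C\eta$.

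If $z^\star$ is interior, choose the neighborhood inside the interior of $\mathcal Y$. Otherwise choose orthonormal coordinates centered at $z^\star$ in which $\mathcal Y$ is locally the epigraph of a Lipschitz convex function $\psi$, with $\psi(0)=0$. At an interior point $y_i$, the normal $w_i$ in (4) is zero. At a boundary point $y_i=(x_i,\psi(x_i))$, it is a nonnegative multiple of $(-g_i,1)$ with $g_i\in\partial\psi(x_i)$.

Suppose that two of these boundary points, possibly the same one, have $x_i\le0\le x_j$. Then $|x_i|\le\eta$, and the required bound follows because $\psi$ is Lipschitz.

Otherwise the abscissae of the boundary points all have the same strict sign. Let $\hat z=(\hat x,\psi(\hat x))$ be the one with the least $|x_i|$. Convexity gives $\psi(\hat x)\le g_i\hat x$ for every boundary index $i$. If there are no boundary points, let $\hat z=y_1$. In both cases $\langle w_i,\hat z-z^\star\rangle\le0$ for all $i$, while $\langle v,\hat z-z^\star\rangle\ge0$.

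The vectors $\Delta_i=\nabla f_i(y_i)-\nabla f_i(z^\star)$ sum to $\sum_iw_i-v$. Hence $\sum_i\langle\Delta_i,\hat z-z^\star\rangle\le0$, and
$$\|y-y^\star\|^2\le\sum_i\langle\Delta_i,y_i-z^\star\rangle\le\sum_i\langle\Delta_i,y_i-\hat z\rangle\le L\sqrt m\,\eta\,\|y-y^\star\|.$$
This is the required bound. ∎
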